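\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\FT}{\mathcal{FT}}
\newcommand{\TF}{\mathcal{TF}}
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}

\title{On the cones without duality gap in conic linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
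\maketitle

\begin{abstract}
We solve the problem of Shapiro and Nemirovski of characterizing the closed convex cones of $\R^n$ which admit no finite positive duality gap. We also prove that such a gap occurs for every non-dense generating convex cone in every infinite-dimensional Banach space, and that $\R^{\N}$ is the only infinite-dimensional Fr\'echet space in which this assertion fails.
\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be real Hausdorff locally convex spaces, $P\subset X$ a convex cone and $A:X\to Y$ a continuous linear operator. To $b\in Y$ and $c\in X^*$ correspond the problem

\medskip (P$_{c,b}$) \ minimize \ $\la x,c\ra$ \ s.t. \ $x\in P$, $Ax=b$,

\medskip\noindent and the dual problem

\medskip (P$^*_{c,b}$) \ maximize \ $\la b,y^*\ra$ \ s.t. \ $y^*\in Y^*$, $c-A^*y^*\in P^+$,

\medskip\noindent whose values are denoted by $\varphi(c,b)$ and $\psi(c,b)$. When both problems are feasible, $g(c,b):=\varphi(c,b)-\psi(c,b)$ is a nonnegative real number. This \emph{duality gap function} was introduced in \cite{VKTY16}. It takes positive values in Gale's example \cite[Sect.\ 3.4]{AN87}, and Z\u{a}linescu \cite{Zal22} computed these values for arbitrary costs. He also showed that the original version of the example, posed in $\ell_p$, involves a discontinuous operator.

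We ask which cones are responsible for such examples. Call $P$ \emph{gap-free} if, for all $Y$ and $A$, one has $g(c,b)=0$ whenever both problems are feasible.

\smallskip For closed cones in $\R^n$ this is ``property (B)'' of Shapiro and Nemirovski \cite{SN03}. They proved that only polyhedral cones have the stronger ``property (A)'', in which just one of the two problems is assumed feasible, and they posed the problem of characterizing (B). Shapiro conjectured that (B) holds exactly when all the nontrivial faces of $P$ are polyhedral. Both implications were refuted in \cite{Zal12} by examples in $\R^4$.

The following conditions are known to be sufficient for (B): $n\le3$; all the nontrivial faces of $P$, or of $P^+$, are one-dimensional \cite{SN03,Zal12}; the nontrivial faces of $P$ and the nontrivial exposed faces of $P^+$ are polyhedral (Louren\c{c}o \cite{Lou15}). In \cite[Sect.\ 6]{Lou15} the characterization is listed as open, together with the question whether (B) forces one of the two values to be attained. Related work on the gaps of particular systems can be found in \cite{TW12,Pat19}.

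\smallskip Our first main result, Theorem \ref{t-fin}, solves this problem: \emph{a closed convex cone of $\R^n$ is gap-free if and only if the faces of its iterated tangent cones coincide with the iterated tangent cones of its faces}, apart from certain explicitly described inessential ones. For nice cones, a gap can always be produced with two constraints, as in Gale's example (Corollary \ref{c-nice}). In general no fixed number of constraints suffices, and Louren\c{c}o's question has a negative answer (Theorem \ref{t-ex}).

Our second main result, Theorem \ref{t-inf}, implies that \emph{in an infinite-dimensional Banach space, every generating convex cone which is not dense has a finite positive gap}, for a compact operator with values in $\ell_2$. Together, the two theorems determine all the gap-free closed generating cones of Banach spaces. Examples \ref{ex-omega} and \ref{ex-l1} show that one can neither replace ``Banach'' by ``Fr\'echet'' nor omit ``generating''.

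\smallskip We now fix the notation. We set $\PP:={}]0,\infty[$ and $\N:=\{1,2,\dots\}$. The dual $X^*$ carries the weak-star topology $w^*$, and elements of $X$ are also regarded as functionals on $X^*$. For a subset $E$ of $X$ or of $X^*$, $E^+$ is its positive dual cone and $E^\perp$ is its annihilator. We write $E\perp E'$ if $E'\subset E^\perp$. Convex cones contain $0$. For such a cone $K$ we set $\lin K:=K\cap(-K)$; $K$ is \emph{pointed} if $\lin K=\{0\}$ and \emph{generating} if $K-K=X$. A \emph{face} of $K$ is a convex cone $F\subset K$ such that $y,z\in K$ and $y+z\in F$ imply $y,z\in F$.

In finite dimensions, $\ri$ denotes the relative interior, and a \emph{proper cone} is a closed pointed convex cone with nonempty interior. We use standard facts from \cite{Roc70} without comment. In particular, if $K$ is closed, then $\lin K=(K^+)^\perp$, the relative interiors of the faces of $K$ partition $K$, and each face $F$ satisfies $\lin K\subset F=K\cap\spa F$.

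\section{Gap-free cones and the extension of positive functionals}

Suppose that both problems are feasible. Replacing $c$ by $c-A^*y^*$ with $y^*$ feasible does not change the gap. So we may assume that $c\in P^+$ and $b=Ax_0$ with $x_0\in P$. Setting $M:=\operatorname{Im}A^*$, we have
\[
\varphi=\inf\{\la x,c\ra\mid x\in P\cap(x_0+M^\perp)\},\qquad
\psi=\sup\{\la x_0,m\ra\mid m\in M,\ c-m\in P^+\}.
\]
Since $\la x-x_0,s-c\ra=0$ for $x\in x_0+M^\perp$ and $s\in c+M$, the gap equals
\begin{equation}\label{e-gap}
g_P(M;x_0,c):=\inf\{\la x,s\ra\mid x\in P\cap(x_0+M^\perp),\ s\in P^+\cap(c+M)\}.
\end{equation}
Every linear subspace $M\subset X^*$ occurs: if $(m_i)_{i\in I}$ spans $M$, take $Y:=\R^I$ and $Ax:=(\la x,m_i\ra)_{i\in I}$. If $\dim X<\infty$ and $P$ is closed, then $\dim M=\operatorname{rank}A$ and
\begin{equation}\label{e-sym}
g_P(M;x_0,c)=g_{P^+}(M^\perp;c,x_0).
\end{equation}
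In this case $P$ is gap-free if and only if $P^+$ is so.

Let $N\subset X^*$ be a linear subspace. A linear functional $\eta:N\to\R$, not assumed continuous, is \emph{positive} if $\eta\ge0$ on $N\cap P^+$. We say that $N$ has property (E) if the following holds.

\medskip (E) \ For every positive $\eta$ on $N$ and every $x\in P\setminus(N\cap P^+)^\perp$ there exists $z\in P$ such that $z|_N=x|_N+\eta$.

\medskip The next result should be compared with Mirkil's theorem \cite{Mir57}, which characterizes the polyhedral cones by the extendability of $\eta$ itself.

\begin{proposition}\label{p-ext}
\emph{(i)} If $g_P(M;\cdot,\cdot)=0$ on $P\times P^+$ for every subspace $M$ of codimension one in $N$, then $N$ has property \emph{(E)}.

\emph{(ii)} $P$ is gap-free if and only if every linear subspace of $X^*$ has property \emph{(E)}.
\end{proposition}

Proof. (i) Take $x$ and $\eta$ as in (E) and set $\zeta:=x|_N+\eta$. Choose $c\in N\cap P^+$ with $\la x,c\ra>0$, and then $\lambda>0$ with $\delta:=\lambda\la x,c\ra-\zeta(c)>0$. Set $x_0:=\lambda x$ and $M:=\ker(x_0|_N-\zeta)$, so that $N=M\oplus\R c$.

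Let $m\in M$ be such that $s:=c-m\in P^+$. Then $\lambda\la x,s\ra-\zeta(s)=\delta$ and $\zeta(s)\ge\la x,s\ra\ge0$, whence $\zeta(s)\ge\delta/\lambda$. Therefore $\la x_0,m\ra=\zeta(m)\le\zeta(c)-\delta/\lambda$. It follows that $\varphi=\psi<\zeta(c)<\la x_0,c\ra$. By convexity, some $z\in P\cap(x_0+M^\perp)$ satisfies $\la z,c\ra=\zeta(c)$. Then $z|_N=\zeta$.

(ii) Necessity follows from (i). For sufficiency, consider $M$, $x_0\in P$ and $c\in P^+$. We have $0\le\psi\le\varphi\le\la x_0,c\ra$, so we may assume that $\psi<\la x_0,c\ra$. Then $c\notin M$ and $\la x_0,c\ra>0$. Define $\eta$ on $N:=M\oplus\R c$ by $\eta|_M:=x_0|_M$ and $\eta(c):=\psi$.

Let $s=tc-m\in P^+$ with $m\in M$. If $t>0$, then $\eta(s)\ge0$ by the definition of $\psi$. If $t\le0$, then $\eta(s)=\la x_0,s\ra+t(\psi-\la x_0,c\ra)\ge0$. So $\eta$ is positive. For $\varepsilon\in{}]0,1[$, (E) provides $z\in P$ with $z|_N=\varepsilon x_0|_N+(1-\varepsilon)\eta$. This $z$ is feasible, and so $\varphi\le\varepsilon\la x_0,c\ra+(1-\varepsilon)\psi$. Letting $\varepsilon\to0$ gives $\varphi=\psi$. \fin

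\begin{lemma}\label{l-compact}
Let $X$ be a Banach space, $x_0\in P$, $c\in P^+$, and let $M\subset X^*$ be spanned by a sequence $(m_k)$. If $g_P(M;x_0,c)>0$, then there is a compact operator $A:X\to\ell_2$ for which $0<g(c,Ax_0)<\infty$.
\end{lemma}

Proof. Let $\varphi>\psi$ be the two values for $A_0x:=(\la x,m_k\ra)_k\in\R^\N$. Since the dual problem is feasible, $\psi$ is the value at $A_0x_0$ of the lower semicontinuous envelope of the primal value function \cite[Sect.\ 2]{Zal22}. As $\R^\N$ is metrizable, there are $x_j\in P$ with $A_0x_j\to A_0x_0$ and $\limsup_j\la x_j,c\ra\le\psi$. Set
\[
\varepsilon_k:=2^{-k}\big(1+\|m_k\|+\sup\nolimits_j|\la x_j,m_k\ra|\big)^{-1},\qquad Ax:=(\varepsilon_k\la x,m_k\ra)_k .
\]
Then $A:X\to\ell_2$ is compact, the primal problem is unchanged, and $Ax_j\to Ax_0$ in $\ell_2$ by dominated convergence. The new dual problem has the feasible point $0$. Each of its feasible points $y^*$ satisfies $\la Ax_0,y^*\ra=\lim_j\la Ax_j,y^*\ra\le\limsup_j\la x_j,c\ra\le\psi$. \fin

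\section{On the problem of Shapiro and Nemirovski}

In this section and the next one, $\dim X<\infty$ and $P$ is closed.

The tangent cone of a closed convex cone $K$ at $d\in K$ is
\[
T(K,d):=\cl(K+\R d)=(K^+\cap d^\perp)^+.
\]
A sequence $(d_1,\dots,d_l)$ with $l\ge0$ is a \emph{tangent sequence} for $K$ if $d_i\in K_{i-1}$ for each $i$, where $K_0:=K$ and $K_i:=T(K_{i-1},d_i)$. We then call $K_l$ an \emph{iterated tangent cone} of $K$. These are the lexicographic tangent cones of Roshchina and Tun\c{c}el \cite{RT19}, who used them to study nice cones. With $D_i:=\spa\{d_1,\dots,d_i\}$ one has
\[
K_i=\cl(K+D_i),\qquad K_i^+=K^+\cap D_i^\perp .
\]
Each $K_i^+$ is a face of $K_{i-1}^+$. Conversely, if $G\subsetneq H$ are faces of $K^+$, then some $d\in H^+$ vanishes on $G$ but not on $H$. By induction on the dimension, \emph{the iterated tangent cones of $K$ are exactly the duals of the faces of $K^+$}.

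The proof of the next lemma is the facial reduction argument of Borwein and Wolkowicz \cite{BW81}.

\begin{lemma}\label{l-T}
$P$ is gap-free if and only if every tangent sequence $(d_1,\dots,d_l)$ for $P$ satisfies
\begin{equation}\label{e-T}
x+P_l\subset P+D_l\qquad\forall x\in P\setminus\lin P_l .
\end{equation}
\end{lemma}

Proof. For a subspace $L\subset X$, property (E) of $N:=L^\perp$ means that
\begin{equation}\label{e-L}
x+\cl(P+L)\subset P+L\qquad\forall x\in P\setminus\lin\cl(P+L).
\end{equation}
Since (\ref{e-T}) is the case $L=D_l$, necessity follows from Proposition \ref{p-ext}.

Conversely, given $L$, choose $d_{i+1}\in(P_i\cap L)\setminus\lin P_i$ for as long as this is possible. The dimension of $\lin P_i$ increases at each step, so the process stops at some $l$. Then $P_l\cap L$ is a subspace, and $P_l+L$ is closed by \cite[Th.\ 9.1]{Roc70}. Hence $\cl(P+L)=P_l+L$, and (\ref{e-T}) implies (\ref{e-L}). \fin

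Consider the two families of cones
\begin{align*}
\FT(P)&:=\{K\mid K\text{ is a face of an iterated tangent cone of }P\},\\
\TF(P)&:=\{K\mid K\text{ is an iterated tangent cone of a face of }P\}.
\end{align*}
Call a closed convex cone $K\subset X$ \emph{essential} for $P$ if $P\cap K$ and $P^+\cap K^+$ are not orthogonal.

\begin{theorem}\label{t-fin}
A closed convex cone $P$ in a finite-dimensional space is gap-free if and only if $\FT(P)$ and $\TF(P)$ have the same essential members.
\end{theorem}

Proof. We begin with three observations.

(a) If $G$ is a face of $P^+$ and $K$ is a face of $G^+$, then $P^+\cap K^+=G$. Indeed, $G^\perp\subset K\subset G^+$, and so $G\subset K^+\subset\spa G$.

(b) If $K$ is an iterated tangent cone of a face $F$ of $P$, then $F\subset K\subset\spa F$. Hence $P\cap K=F$ and $\spa K=\spa F$.

(c) One has $K\in\TF(P)$ if and only if $K^+\in\FT(P^+)$. Moreover, $K$ is essential for $P$ if and only if $K^+$ is essential for $P^+$.

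\smallskip \emph{Necessity.} Let $P$ be gap-free, let $(d_1,\dots,d_l)$ be a tangent sequence for $P$, and let $K$ be an essential face of $P_l$. Then $F:=P\cap K$ is a face of $P$. By (a), there exists $x\in F\setminus\lin P_l$.

Fix $i\le l$. Since $D_i\subset\lin P_l\subset K$, we have $(P+D_i)\cap K=F+D_i$. Since $x\notin\lin P_i$, Lemma \ref{l-T} gives
\[
\varepsilon x+(P_i\cap K)\subset(P+D_i)\cap K=F+D_i\qquad\forall\varepsilon>0.
\]
Therefore $P_i\cap K=\cl(F+D_i)$. For $i<l$ this set contains $d_{i+1}$. So $(d_1,\dots,d_l)$ is a tangent sequence for $F$, and $K=\cl(F+D_l)\in\TF(P)$.

Thus every essential member of $\FT(P)$ belongs to $\TF(P)$. Applying this to the gap-free cone $P^+$ and using (c), we obtain the converse inclusion.

\smallskip \emph{Sufficiency.} We verify (\ref{e-T}). Take $x\in P\setminus\lin P_l$ and $p\in P_l$. Let $K$ be the face of $P_l$ with $x+p\in\ri K$. Then $x\in K$, and so $K$ is essential by (a). Hence $K\in\TF(P)$. By (b), the face $F:=P\cap K$ spans $Z:=\spa K$. Set $F_i:=\cl(F+D_i)$. Since $F\subset F_i\subset K$, each $F_i$ spans $Z$.

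We claim that, for $0\le i\le l$, $(d_1,\dots,d_i)$ is a tangent sequence for $F$ and $F_i=P_i\cap Z$. This is clear for $i=0$. Assume it for $i-1$. Then $d_i\in P_{i-1}\cap Z=F_{i-1}$, and so $F_i\in\TF(P)$. Moreover, $x\in P\cap F_i$ and
\[
P^+\cap F_i^+=P^+\cap D_i^\perp=P_i^+ .
\]
As $x\notin\lin P_i$, the cone $F_i$ is essential. By hypothesis, it is a face of $G^+$ for some face $G$ of $P^+$. By (a), $G=P_i^+$. So $F_i$ is a face of $P_i$ which spans $Z$, that is, $F_i=P_i\cap Z$. The claim is proved.

For $i=l$ we get $K=\cl(F+D_l)$. Hence $x+p\in\ri K\subset F+D_l\subset P+D_l$. \fin

For a Lorentz cone of dimension at least three, the two families differ only by the tangent hyperplanes and by the lines spanned by extreme rays. None of these is essential. Now consider
\begin{equation}\label{e-G}
\Gamma:=\{(y_0,y_1,y_2,y_3)\in\R^4\mid y_0,y_1,y_3\ge0,\ y_2^2\le2y_1y_3\},
\end{equation}
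the cone behind the finite-dimensional example of \cite{Zal22}. Its tangent cone at $(0,1,0,0)$ has the essential face $K=\R_+\times\R^2\times\{0\}$. Since $\dim(\Gamma\cap K)=2<\dim K$, (b) shows that $K\notin\TF(\Gamma)$. So $\Gamma$ is not gap-free.

\begin{remark}
Taking $x=0$ in the above proof, one sees that $\FT(P)=\TF(P)$ if and only if $P+L$ is closed for every subspace $L$. By \cite{Mir57} this means that $P$ is polyhedral. So the inessential members account exactly for the difference between properties \emph{(A)} and \emph{(B)}.
\end{remark}

Recall that $P$ is \emph{nice} if $F^+=P^++F^\perp$ for every face $F$ of $P$. Every face of a nice cone is exposed \cite{Pat13}.

\begin{corollary}\label{c-nice}
\emph{(i)} If $P$ is nice and not gap-free, then a finite positive gap occurs for some $A:X\to\R^2$.

\emph{(ii)} Let $P$ and $P^+$ be nice. Then $P$ is gap-free if and only if
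\[
F\perp G\qquad\text{or}\qquad F^\perp\perp G^\perp
\]
for all faces $F$ of $P$ and $G$ of $P^+$ such that $P\cap G^\perp\subset F$.
\end{corollary}

Proof. (i) Suppose that there is no gap when $\dim M\le2$. By (\ref{e-sym}) and Proposition \ref{p-ext}(i), the cone $P^+$ satisfies (\ref{e-T}) for tangent sequences of length one. We prove (\ref{e-T}) for an arbitrary tangent sequence $(e_1,\dots,e_l)$ for $P^+$ by induction on $l$.

Let $D_i:=\spa\{e_1,\dots,e_i\}$, $F:=P\cap D_l^\perp$, $H:=P\cap D_{l-1}^\perp$, and take $s\in P^+\setminus F^\perp$. Since $e_l\in H^+$, there is $e'\in P^+\cap(e_l+H^\perp)$. Choose $e''\in P^+$ with $H=P\cap(e'')^\perp$ and set $e:=e'+e''$. Then $F=P\cap e^\perp$ and $e-e_l\in H^\perp$. The case of length one and the induction hypothesis give, respectively,
\[
\tfrac12s+F^+\subset P^++\R e\subset H^++\R e_l,\qquad \tfrac12s+H^+\subset P^++D_{l-1}.
\]
Hence $s+F^+\subset P^++D_l$. So $P^+$, and therefore $P$, is gap-free.

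(ii) For $F$ and $G$ as in the statement, choose $d\in P$ with $G=P^+\cap d^\perp$. Then $d\in F$. Note that $F^\perp\perp G^\perp$ means $G^\perp\subset\spa F$.

Let $P$ be gap-free, $x\in F\setminus G^\perp$ and $w\in G^\perp$. By (\ref{e-T}), the two points $x\pm w+td$ belong to $P$ for large $t$. Their sum is in $F$, so both are in $F$. Hence $w\in\spa F$.

Conversely, assume the condition. Let $G$ be a face of $P^+$ and let $K$ be an essential face of $G^+=P+G^\perp$. Then $K=F+G^\perp$, where $F:=P\cap K\supset P\cap G^\perp$. As $F\not\perp G$, we get $G^\perp\subset\spa F$, and so $K=G^+\cap\spa F$. On the other hand,
\[
T(F,d)^+=(P^++F^\perp)\cap d^\perp=G+F^\perp .
\]
Hence $K=T(F,d)\in\TF(P)$. Since all faces are exposed, $P\cap G^\perp\subset F$ is equivalent to $P^+\cap F^\perp\subset G$. The condition is therefore symmetric in $P$ and $P^+$, and Theorem \ref{t-fin} applies. \fin

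\section{On the number of constraints and on attainment}

In this section $P$ is a proper cone. Let $d\in P\setminus\{0\}$ and $e\in P^+\setminus\{0\}$ satisfy $\la d,e\ra=0$, and set
\[
F:=P\cap e^\perp,\qquad G:=P^+\cap d^\perp .
\]
The pair $(d,e)$ is \emph{critical} if $F\not\perp G$. In this case neither $F$ nor $G$ is a ray. The spaces $e^\perp/\R d$ and $d^\perp/\R e$ are in duality. We denote by $W$ and $W'$ the images of $F$ and $G$ in them.

\begin{lemma}\label{l-crit}
\emph{(i)} If $g_P(M;x_0,c)>0$, then there is a critical pair $(d,e)$ with $d\in M^\perp$, $e\in M$, $x_0\in F$ and $c\in G$.

\emph{(ii)} Let $d\in M^\perp$, $e\in M$, $x_0\in F$ and $c\in G$, and let $y_0\in W$ and $v_0\in W'$ be the images of $x_0$ and $c$. Assume that $K:=\cl W$ satisfies $K^+=\cl W'$, $y_0+K\subset W$ and $v_0+K^+\subset W'$. Then $g_P(M;x_0,c)=g_K(M/\R e;y_0,v_0)$.
\end{lemma}

Proof. (i) By Slater's theorem, $x_0+M^\perp$ does not meet $\inte P$. Separation gives a nonzero $e\in P^+\cap M$ with $\la x_0,e\ra=0$. By (\ref{e-sym}) we obtain $d$ in the same way. The pair is critical because $\la x_0,c\ra\ge g_P(M;x_0,c)>0$.

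(ii) Set $M_0:=M/\R e$. The two feasible sets in (\ref{e-gap}) lie in $F$ and $G$, and their images are $W\cap(y_0+M_0^\perp)$ and $W'\cap(v_0+M_0)$. If $y\in K\cap(y_0+M_0^\perp)$, then $\varepsilon y_0+(1-\varepsilon)y$ belongs to the first image for $\varepsilon\in{}]0,1[$. So this image is dense in $K\cap(y_0+M_0^\perp)$. Similarly, the second one is dense in $K^+\cap(v_0+M_0)$. \fin

In the dimension of the examples from \cite{Zal12}, ordinary tangent cones suffice.

\begin{corollary}\label{c-4}
A proper cone $P\subset\R^4$ is gap-free if and only if $T(P,d)\cap e^\perp=T(F,d)$ for every critical pair $(d,e)$.
\end{corollary}

Proof. If $P$ is gap-free and $x\in F\setminus G^\perp$, then (\ref{e-T}) gives $\varepsilon x+(T(P,d)\cap e^\perp)\subset F+\R d$ for all $\varepsilon>0$. This proves the equality.

Conversely, suppose that the equalities hold and that there is a gap. Take $(d,e)$ from Lemma \ref{l-crit}(i). The equality says that $(W')^+=\cl W=:K$, which is a cone in a plane. Since $\la y_0,v_0\ra>0$, we have $y_0\notin\lin K$. Each point of $y_0+K$ therefore lies in $\ri K\cup\PP y_0\subset W$. Similarly $v_0+K^+\subset W'$. By Lemma \ref{l-crit}(ii) the polyhedral cone $K$ has a gap, a contradiction. \fin

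To show that this fails in higher dimensions, we construct cones with prescribed critical pairs. For a Euclidean space $Z$, we identify $Z$ with $\{0\}\times Z\subset\R\times Z$.

\begin{lemma}\label{l-round}
Let $F\ne\{0\}$ be a closed pointed convex cone in $Z$. Let $S$ be a closed convex cone with nonempty interior such that $F\subset S\subset\R_+\times Z$. Then there is a proper cone $P\subset S$ with the following properties:

\emph{(i)} $P\cap Z=F$;

\emph{(ii)} $T(P,z)=T(S,z)$ for every $z\in F\setminus\{0\}$;

\emph{(iii)} every face of $P$ which is different from $P$ and not contained in $Z$ is a ray.
\end{lemma}

Proof. Choose $\ell\in Z^*$ positive on $F\setminus\{0\}$ and set $H:=\{(\tau,w)\mid\ell(w)=1\}$. Choose $R$ larger than the norm of every point of the compact set $F\cap H$. For $z\in S$ let $\rho(z)$ be the distance from $z$ to the complement of $S$. The function $\rho$ is continuous and concave, it is positive exactly on $\inte S$, and $\rho(\tau,w)\le\tau$. For $\tau\ge0$ and $|w|<R$ set
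\[
\theta(\tau,w):=\dist(w,F)^2+\frac{\tau^2}{R^2-|w|^2}.
\]
Since $\tau^2/q$ is jointly convex and $R^2-|w|^2$ is strictly concave, $\theta$ is convex, and it is strictly convex on every segment not contained in $Z$. Define
\[
B:=\{(\tau,w)\in S\cap H\mid |w|<R,\ \theta(\tau,w)\le\rho(\tau,w)\},\qquad P:=\R_+B.
\]
The set $B$ is convex and $B\cap Z=F\cap H$, which gives (i). On $B$ one has $\dist(w,F)^2\le\tau\le R^2-|w|^2$. A limit point of $B$ with $|w|=R$ would thus belong to $F\cap H$, which is impossible. So $B$ is compact, and $P$ is closed and pointed.

Take $z\in F\cap H$ and $y\in\inte S$. For large $t$, $y+tz$ is a positive multiple of some $z'\in H\cap\inte S$. At $z+\varepsilon(z'-z)$ we have $\rho\ge\varepsilon\rho(z')$ and $\theta=O(\varepsilon^2)$. For small $\varepsilon>0$ this point is therefore interior to $B$ in $H$. Hence $\inte P\neq\emptyset$ and $\inte S\subset P+\R z$, which gives (ii).

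Finally, if two distinct points of $B$ are not both in $Z$, then $\theta<\rho$ at their midpoint. The midpoint is then interior to $B$ in $H$, which gives (iii). \fin

\begin{theorem}\label{t-ex}
\emph{(i)} For every $m\ge2$ there is a proper cone in $\R^{2m}$ which is not gap-free, although no finite positive gap occurs when $\operatorname{rank}A\ne m$.

\emph{(ii)} There is a gap-free proper cone in $\R^4$ for which some pair \emph{(P}$_{c,b}$\emph{)}, \emph{(P}$^*_{c,b}$\emph{)} consists of two feasible problems, neither of which has an optimal solution.
\end{theorem}

Proof. Both assertions use the following construction. Let $K\subset\R^n$ be a proper cone, and let $x\in K$ and $s\in K^+$ satisfy $\la x,s\ra>0$. Set $U:=K+\PP x$ and $V:=K^++\PP s$. Then $\la y,v\ra>0$ for $y\in U$ and $v\in V$. In $X:=\R\times\R^n\times\R$, identified with its dual, set $d:=(0,0,1)$, $e:=(1,0,0)$ and
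\begin{align*}
F&:=\{(0,y,t)\mid t\ge0,\ \exists\lambda\ge0:\ y-\lambda x\in K,\ |y|^2\le\lambda t\},\\
G&:=\{(\sigma,v,0)\mid\sigma\ge0,\ \exists\lambda\ge0:\ v-\lambda s\in K^+,\ |v|^2\le\lambda\sigma\}.
\end{align*}
These are pointed convex cones. They are closed, because $\lambda\la x,s\ra$ is bounded above by $\la y,s\ra$ and by $\la x,v\ra$, respectively. Their projections on the middle factor are $U\cup\{0\}$ and $V\cup\{0\}$.

Apply Lemma \ref{l-round} with $Z:=e^\perp$ and $S:=G^+$. The resulting cone $P$ satisfies $P\cap e^\perp=F$ and $P^+\cap z^\perp=G\cap z^\perp$ for $z\in F\setminus\{0\}$. Hence
\[
P^+\cap d^\perp=G,\qquad P^+\cap z^\perp=\R_+e\quad\forall z\in F\setminus\R_+d .
\]
Let $(d',e')$ be a critical pair. The face $P\cap(e')^\perp$ is not a ray, so it lies in $F$ and contains a point outside $\R_+d$. Thus $e'\in\PP e$ and $d'\in F$. Since $P^+\cap(d')^\perp$ is not a ray, $d'\in\PP d$.

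By Lemma \ref{l-crit}(i), a gap for $P$ can therefore occur only when
\[
M=\R\times M_0\times\{0\},\qquad x_0=(0,y_0,t_0)\in F,\qquad c=(\sigma_0,v_0,0)\in G,
\]
with $y_0\in U$ and $v_0\in V$. For all such data, Lemma \ref{l-crit}(ii) with $W=U\cup\{0\}$ and $W'=V\cup\{0\}$ gives
\begin{equation}\label{e-lift}
g_P(M;x_0,c)=g_K(M_0;y_0,v_0).
\end{equation}

(i) For $m=2$ take the cone $\Gamma$ from (\ref{e-G}). If it has a gap for $M$, then Lemma \ref{l-crit}(i) gives $1\le\dim M\le3$. If $\dim M=1$, then $x_0\in M^\perp$, and if $\dim M=3$, then $c\in M$. In both cases (\ref{e-gap}) vanishes, so $\dim M=2$.

Suppose that $K\subset\R^{2m}$ has the required property, and choose $x$ and $s$ with $g_K(M_0;x,s)>0$ for some $M_0$. Then $\la x,s\ra>0$, $x\in U$ and $s\in V$. By (\ref{e-lift}), the cone $P\subset\R^{2m+2}$ has a gap, and every gap of $P$ has $\dim M=m+1$.

(ii) Take $K:=\R^2_+$ and $x:=s:=(1,1)$, so that $U=V=\PP^2$. By (\ref{e-lift}), $P$ is gap-free. Choose $M_0:=\R(2,1)$ and $y_0:=v_0:=(1,1)$. The primal problem amounts to minimizing $y_1+y_2$ over $y\in\PP^2$ with $2y_1+y_2=3$. The dual problem amounts to maximizing $3u$ subject to $(1-2u,1-u)\in\PP^2$. Both values equal $3/2$, and neither is attained. \fin

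For $m\ge3$, the cones from (i) have a single critical pair up to scaling, and $T(P,d)\cap e^\perp=\{0\}\times K\times\R=T(F,d)$. So the condition of Corollary \ref{c-4} does not suffice in general.

\section{On gap-free cones in infinite-dimensional spaces}

We now show that the phenomenon exhibited by Gale's example cannot be removed by a better choice of the cone. The cone $P$ need not be closed or pointed.

\begin{theorem}\label{t-inf}
Let $X$ be barrelled and let $P\subset X$ be a generating convex cone which is not dense. Assume that every subspace of $X^*$ of at most countable dimension has property \emph{(E)}, as is the case when $P$ is gap-free. Then every $w^*$-bounded subset of $X^*$ spans a finite-dimensional space.
\end{theorem}

Proof. Set $C:=P^+$; then $C\ne\{0\}$. Since $P$ is generating, no nonzero element of $C$ vanishes on $P$. So (E) has the following consequence.

\smallskip (R) \ If $N\subset X^*$ has at most countable dimension and $N\cap C\ne\{0\}$, then every positive functional on $N$ is the restriction of an element of $X$.

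\medskip \emph{Step 1. Let $N\subset X^*$ be any subspace with $N\cap C\neq\{0\}$. If $(f_n)$ is a sequence of positive functionals on $N$ converging pointwise to $0$, and $(v_n)\subset N$ is $w^*$-bounded, then $f_n(v_n)\to0$.}

Otherwise, after passing to a subsequence and scaling, $|f_n(v_n)|\ge1$ for all $n$. We may replace $N$ by the span of the $v_n$ and of one nonzero $c\in N\cap C$. By (R), each $f_n$ is bounded on $\{v_j\mid j\in\N\}$. Set $n_0:=0$. For $k\ge1$ define
\[
\lambda_k:=k+1+\sup\nolimits_j\Big|\sum\nolimits_{i<k}\lambda_if_{n_i}(v_j)\Big|,
\]
and then choose $n_k>n_{k-1}$ such that $\lambda_k|f_{n_k}(w)|\le2^{-k}$ for $w\in\{c\}\cup\{v_j\mid j\le n_{k-1}\}$. The series $\eta:=\sum_k\lambda_kf_{n_k}$ converges pointwise on $N$ to a positive functional, and $|\eta(v_{n_k})|\ge k$. This contradicts (R).

\medskip For $u\in C\setminus\{0\}$ consider
\[
[-u,u]:=\{v\in X^*\mid\forall x\in P:\ |\la x,v\ra|\le\la x,u\ra\},\qquad I_u:=\spa[-u,u].
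\]
The set $[-u,u]$ is $w^*$-closed, and it is $w^*$-bounded because $P$ is generating. As $X$ is barrelled, it is $w^*$-compact. Hence $I_u$ is a Banach space with closed unit ball $[-u,u]$, and each $x\in X$ is continuous on it. In Steps 2--4 we show that $\dim I_u<\infty$; norms refer to this space.

\medskip \emph{Step 2. Every closed separable subspace $E$ of $I_u$ containing $u$ has a weakly compact unit ball $U$.}

Let $B$ be the set of positive functionals $f$ on $E$ with $f(u)=1$. It is a weak-star compact convex subset of the unit ball of $E^*$, and
\begin{equation}\label{e-norm}
\|v\|=\max\{|f(v)|\mid f\in B\}\qquad\forall v\in E .
\end{equation}
So the unit ball of $E^*$ is the convex hull of $B\cup(-B)$. Apply (R) to a dense subspace of $E$ of at most countable dimension which contains $u$. By continuity, each $f\in B$, and hence each $f\in E^*$, is the restriction of an element of $X$. In particular, the weak topology of $E$ is induced by $w^*$.

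The same argument applies to $E+\R v$ for $v\in I_u\setminus E$. It provides $x\in X$ which vanishes on $E$ but not at $v$. Thus $U=E\cap[-u,u]$ is $w^*$-closed in $[-u,u]$, and so it is weakly compact.

\medskip Suppose now that $\dim I_u=\infty$, and fix such an $E$ with $\dim E=\infty$. Let $E_1\subset E_2\subset\dots$ be finite-dimensional subspaces whose union is dense in $E$. Set
\[
\Sigma:=\{d\in B\mid C\cap\ker d\ne\{0\}\}.
\]

\emph{Step 3. $\Sigma$ is a countable union of totally bounded subsets of $E^*$.}

Let $\Sigma_n$ be the set of those $d\in\Sigma$ which satisfy
\[
\|f-d\|\le n\,\|(f-d)|_{E_n}\|\qquad\forall f\in B.
\]
Restriction to $E_n$ is a bi-Lipschitz map of $\Sigma_n$ onto a bounded subset of a finite-dimensional space. Hence $\Sigma_n$ is totally bounded.

Suppose that $d\in\Sigma$ belongs to no $\Sigma_n$. Then there are $f_n\in B\setminus\{d\}$ such that $h_n:=(f_n-d)/\|f_n-d\|$ satisfies $\|h_n|_{E_n}\|<1/n$. The functionals $h_n$ converge pointwise to $0$ on $E$, they are positive on $N:=\ker d$, and $h_n(u)=0$. Choose $w_n\in U$ with $h_n(w_n)\ge1/2$. Then $v_n:=w_n-d(w_n)u\in N\cap2U$ and $h_n(v_n)\ge1/2$. This contradicts Step 1.

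\medskip \emph{Step 4. The assumption $\dim I_u=\infty$ is contradictory.}

We adapt a category argument of Lindenstrauss and Phelps \cite{LP68}; see also Fonf \cite{Fon81} for the role of such small norming sets in polyhedral Banach spaces.

For $v\in E\setminus\R u$, any $d\in B$ which attains the maximum in (\ref{e-norm}) vanishes at one of the nonzero elements $\|v\|u\pm v$ of $C$. So $d\in\Sigma$. For $v\in\R u$, every $d\in\Sigma$ attains this maximum. Set $p_n(v):=\sup\{|d(v)|\mid d\in\Sigma_n\}$, with $p_n:=0$ if $\Sigma_n=\emptyset$. Then $U$ is the union of the sets
\[
U_n:=\{v\in U\mid\|v\|\le p_n(v)\}.
\]
As $\Sigma_n$ is totally bounded, $p_n$ is weakly continuous on $U$. Hence $U_n$ is weakly closed.

By Step 2 and Baire's theorem, some $U_n$ contains a nonempty relatively weakly open subset $O$ of $U$. The set $O$ contains points of norm less than $1$, and $p_n\le\|\cdot\|$. Therefore $O\cap\{p_n<1\}$ is nonempty and relatively weakly open. Since $\dim E=\infty$, it contains a point of norm $1$. This contradicts $O\subset U_n$.

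\medskip \emph{Step 5. Conclusion.}

Suppose that $(v_n)$ is a $w^*$-bounded linearly independent sequence. Set $J:=C-C$, which is the union of the spaces $I_u$.

Assume first that a subsequence, again denoted by $(v_n)$, is linearly independent modulo $J$. Take $c\in C\setminus\{0\}$ and $N:=\spa(\{c\}\cup\{v_n\mid n\in\N\})$. Then $N\cap C=\R_+c$. The functional defined by $\eta(c):=0$ and $\eta(v_n):=n$ is positive on $N$, contradicting (R).

So the $v_n$ span a space of some finite dimension $r$ modulo $J$. Split the sequence into blocks of $r+1$ terms. Each block has a nontrivial linear combination in $J$ with coefficients in $[-1,1]$. These combinations form a bounded linearly independent sequence, and so we may assume that $(v_n)\subset J$.

Choose $u_n\in C\setminus\{0\}$ with $u_{n+1}-u_n\in C$ and $v_n\in I_{u_n}$. Since $\dim I_{u_n}<\infty$, some term $w_n$ of the sequence $(v_j)$ lies outside $I_{u_n}$. Hence there exists $x_n\in P$ with $|\la x_n,w_n\ra|=1$ and $\la x_n,u_n\ra<1/n$. The positive functionals $x_n$ converge pointwise to $0$ on $\bigcup_kI_{u_k}$. This contradicts Step 1. \fin

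\begin{corollary}\label{c-inf}
Let $P\subset X$ be a generating convex cone which is not dense.

\emph{(i)} If $X$ is an infinite-dimensional Banach space, then there exist a compact operator $A:X\to\ell_2$, $b\in A(P)$ and $c\in P^+$ such that $0<g(c,b)<\infty$.

\emph{(ii)} If $X$ is infinite-dimensional and carries its strongest locally convex topology (the convex core topology), then $P$ is not gap-free.

\emph{(iii)} If $X$ is a Fr\'echet space and $P$ is gap-free, then $X$ is finite-dimensional or isomorphic to $\R^\N$.
\end{corollary}

Proof. All these spaces are barrelled.

(i) The unit ball of $X^*$ spans an infinite-dimensional space. By Theorem \ref{t-inf}, some subspace of at most countable dimension fails (E). Apply Proposition \ref{p-ext}(i) and Lemma \ref{l-compact}.

(ii) The coordinate functionals of a Hamel basis form an infinite, linearly independent, $w^*$-bounded set.

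(iii) By Theorem \ref{t-inf}, the polar of each neighborhood of $0$ is finite-dimensional. So $X$ carries its weak topology, and $X^*$ has a Hamel basis indexed by an at most countable set $I$. This basis embeds $X$ as a dense subspace of $\R^I$. The embedding is onto because $X$ is complete. \fin

Consequently, a closed generating convex cone $P\ne X$ of a Banach space $X$ is gap-free if and only if $\dim X<\infty$ and the condition of Theorem \ref{t-fin} holds. The exception in (iii) does occur.

\begin{example}\label{ex-omega}
The space $X:=\R^\N$ contains a closed, pointed, generating, gap-free convex cone.
\end{example}

Proof. We regard $X^*=\R^{(\N)}$ as the increasing union of the spaces $\R^n$. Let $C_1:=\R_+$. Given $C_n$, Lemma \ref{l-round} with $F:=C_n$ and $S:=\R^n\times\R_+$ provides a proper cone $C_{n+1}\subset\R^n\times\R_+$ such that
\begin{equation}\label{e-smooth}
C_{n+1}\cap\R^n=C_n,\qquad T(C_{n+1},z)=\R^n\times\R_+\quad\forall z\in C_n\setminus\{0\}.
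\end{equation}
By (\ref{e-smooth}) and Lemma \ref{l-round}(iii), $C_{n+1}$ has no critical pair. So all the cones $C_n$ and $C_n^+$ are gap-free. Set $C:=\bigcup_nC_n$ and $P:=C^+$. This cone is closed and pointed.

If $f\in\inte C_n^+$, then $(f,t)\in\inte C_{n+1}^+$ for all large $t$, by the compactness of a base of $C_{n+1}$. Hence every such $f$ extends to an element of $P$, and it follows that $P^+=C$. In the same way, given $z\in X$, one can choose the coordinates of $x$ successively so that $x$ and $x+z$ both belong to $P$. So $P$ is generating.

To check (E), let $\eta$ be positive on $N$, and let $x\in P$ and $c\in N\cap C$ satisfy $\la x,c\ra>0$.

Suppose first that $N\subset\R^m$ for some $m$. If $x$ vanished at a nonzero point of $C_m$, it would vanish on $\R^m$ by (\ref{e-smooth}). So $x|_{\R^m}\in\inte C_m^+$. As $C_m^+$ is gap-free, some $y\in C_m^+$ satisfies $y|_N=\frac12x|_N+\eta$. Then $y+\frac12x|_{\R^m}\in\inte C_m^+$ extends to the required $z\in P$.

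Otherwise, for arbitrarily large $m$ there is $v\in N\cap(\R^m\times\PP)$. If $c\in\R^m$, then (\ref{e-smooth}) gives $v\in\inte C_{m+1}+\R c$. So $N$ meets $\inte C_{m+1}$, whence $\R^{m+1}\subset N+C$. Therefore $N+C=X^*$. By M.~Riesz's extension theorem, $x|_N+\eta$ extends to a linear functional on $\R^{(\N)}$ which is nonnegative on $C$, that is, to an element of $P$. \fin

It is also not enough to assume that $P-P$ is dense.

\begin{example}\label{ex-l1}
In the Hilbert space $X:=\R\times\ell_2$, the closed pointed cone $P:=\{(t,x)\mid\|x\|_1\le t\}$ is gap-free and has dense span.
\end{example}

Proof. The span is $\R\times\ell_1$, and $P^+=\{(\sigma,v)\mid\|v\|_\infty\le\sigma\}$. Let $\eta$ be positive on a subspace $N$ containing a nonzero $c=(\sigma_0,v^0)\in P^+$. Choose $k\geq1$ with $|v^0_n|\le\sigma_0/2$ for $n>k$. Write $P^+=C'\cap C''$, where $C'$ is defined by the inequalities $|v_n|\le\sigma$ with $n\le k$, and $C''$ by those with $n>k$. Then $c\in C'\cap\inte C''$.

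By the Moreau--Rockafellar sum rule in $N$ with its convex core topology, $\eta=\eta'+\eta''$ with $\eta'\ge0$ on $N\cap C'$ and $\eta''\ge0$ on $N\cap C''$. By Farkas' lemma, $\eta'$ extends to an element of $(C')^+\subset P$. By Krein's extension theorem, $\eta''$ extends to an element of $(C'')^+\subset P$. So $\eta$ extends to an element of $P$, and (E) follows. \fin

Finally, one cannot require $A$ to have closed range in Corollary \ref{c-inf}(i). For such operators between Hilbert spaces, the proof of Lemma \ref{l-crit}(i) applies to the infinite-dimensional Lorentz cone, and this cone has no critical pair. We do not characterize the cones which are gap-free for this smaller class of operators.

\begin{thebibliography}{99}

\bibitem{AN87} E.J. Anderson, P. Nash, \emph{Linear Programming in Infinite-Dimensional Spaces}, Wiley, Chichester, 1987.

\bibitem{BW81} J.M. Borwein, H. Wolkowicz, Regularizing the abstract convex program, \emph{J. Math. Anal. Appl.} 83 (1981), 495--530.

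\bibitem{Fon81} V.P. Fonf, Polyhedral Banach spaces, \emph{Math. Notes} 30 (1981), 809--813.

\bibitem{LP68} J. Lindenstrauss, R.R. Phelps, Extreme point properties of convex bodies in reflexive Banach spaces, \emph{Israel J. Math.} 6 (1968), 39--48.

\bibitem{Lou15} B.F. Louren\c{c}o, A weak constraint qualification for conic programs and a problem on duality gap, arXiv:1504.05630.

\bibitem{Mir57} H. Mirkil, New characterizations of polyhedral cones, \emph{Canad. J. Math.} 9 (1957), 1--4.

\bibitem{Pat13} G. Pataki, On the connection of facially exposed and nice cones, \emph{J. Math. Anal. Appl.} 400 (2013), 211--221.

\bibitem{Pat19} G. Pataki, On positive duality gaps in semidefinite programming, arXiv:1812.11796.

\bibitem{Roc70} R.T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, Princeton, 1970.

\bibitem{RT19} V. Roshchina, L. Tun\c{c}el, Facially dual complete (nice) cones and lexicographic tangents, \emph{SIAM J. Optim.} 29 (2019), 2363--2387.

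\bibitem{SN03} A. Shapiro, A. Nemirovski, Duality of linear conic problems, technical report, Georgia Institute of Technology, 2003.

\bibitem{TW12} L. Tun\c{c}el, H. Wolkowicz, Strong duality and minimal representations for cone optimization, \emph{Comput. Optim. Appl.} 53 (2012), 619--648.

\bibitem{VKTY16} N.T. Vinh, D.S. Kim, N.N. Tam, N.D. Yen, Duality gap function in infinite dimensional linear programming, \emph{J. Math. Anal. Appl.} 437 (2016), 1--15.

\bibitem{Zal12} C. Z\u{a}linescu, On duality gap in linear conic problems, \emph{Optim. Lett.} 6 (2012), 393--402.

\bibitem{Zal22} C. Z\u{a}linescu, On the duality gap and Gale's example in conic linear programming, arXiv:2205.12631.

\end{thebibliography}

\end{document}
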